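# Exact solution of multiple knapsack problems with small smoothed weights and random assignment restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple knapsack problem with assignment restrictions when the $n$ weights are independent with bounded densities on $(0,1]$, the profits are arbitrary but fixed in advance, and each item may enter each knapsack independently with probability $\rho$. Suppose that the total capacity is $\Omega(n)$ and that every capacity lies between a sufficiently large constant and $\rho^2n^{1-\varepsilon}$. We prove that, with probability $1-O(1/n)$, the optimal value equals that of a single knapsack with the total capacity, and an optimal solution can be found and certified in $O(n^7)$ operations. The number of knapsacks may be linear in $n$. We also give a family of such instances, with uniform weights and profits and capacities at least $\ln n$, on which LP based branch and bound with variable branching needs $n^{\Omega(\log n)}$ nodes with high probability.

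**Keywords:** Multiple knapsack problem, smoothed analysis, surrogate relaxation, branch and bound.

## Introduction

An instance of the *Multiple Knapsack Problem with Assignment Restrictions* (MKARP) consists of items $N=\{1,\dots,n\}$, knapsacks $M=\{1,\dots,m\}$ and a bipartite graph $G$ between $N$ and $M$. Item $i$ has weight $w_i>0$ and profit $p_i>0$, and knapsack $j$ has capacity $c_j$. We must assign some of the items to neighbouring knapsacks, within the capacities, so that the total profit is as large as possible. The optimal value is denoted by $v(IP)$.

The problem was introduced, for $p_i=w_i$, by Dawande et al. (2000) [1]. When $G$ is complete it is the classical multiple knapsack problem. This case is already strongly NP-hard, although it has an approximation scheme (Chekuri and Khanna (2005) [2]). Small items do not make exact solution easier in the worst case. To see this, scale a 3-partition instance to capacity $1/2$, raise each capacity by a fixed integer $\alpha$, and add $\alpha m$ items of weight 1.

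Our starting point is the work of Dahl and Foldnes (2006) [3], who used MKARP to model the assignment of mobile phone users to antennae. They analysed LP rounding in terms of a parameter $\alpha$, the number of items that every knapsack is certain to hold, and estimated a relative loss of order $1/\sqrt\alpha$. Their random test instances behaved almost like continuous problems when $\alpha$ was large. Yet they found, to their surprise, that branch and bound produced very large trees even when the LP bound was nearly tight. This raises two questions. Can typical instances with large $\alpha$ be solved exactly in polynomial time? And is branch and bound really slow on them?

Probabilistic results on exact algorithms are known when there are few constraints. For one knapsack, see Goldberg and Marchetti-Spaccamela (1984) [4] and Beier and Vöcking (2004) [5]; the latter obtain expected polynomial time. Dyer and Frieze (1989, 1992) [6, 7] treat the multidimensional knapsack problem and the generalized assignment problem with a fixed number of capacity constraints. Dey, Dubey and Molinaro (2020) [8] and Borst et al. (2020, 2022) [9, 10] bound the branch and bound tree of random integer programs by a power of $n$ whose exponent grows with the number of constraints. Perfect packings into many bins are studied by Coffman et al. (2002) [11] for a fixed finite set of weights. We know of no earlier polynomial bound for solving random multiple knapsack problems with continuous weights and a linear number of knapsacks.

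We prove such a bound in a smoothed model. An adversary fixes the profits, the capacities and a bounded density on $(0,1]$ for each weight. The graph $G$ is random with edge probability $\rho$. We require total capacity $\Omega(n)$ and $\alpha\le c_j\le\rho^2n^{1-\varepsilon}$ for a sufficiently large constant $\alpha$. Our main result (Theorem 7) is that, with probability $1-O(1/n)$, the division into knapsacks and the assignment restrictions cost no profit at all, and an optimum is found in $O(n^7)$ operations.

The hypotheses allow $\Theta(n)$ knapsacks of bounded capacity. In that case $\rho$ may be as small as $n^{-1/2+\varepsilon}$, close to the density at which two given knapsacks stop having an item in common. The result is asymptotic, and our constant $\alpha$ is very large.

The algorithm first solves one knapsack problem with capacity $\sum_jc_j$ and then distributes the chosen items. This is the strategy behind the successful code of Pisinger (1999) [12]; see also Martello and Toth (1990) [13]. The difficulty is to prove that the distribution can be carried out. The chosen set depends on the weights, the total waste must be polynomially small, and the last knapsacks have almost no items left to choose from. We overcome this with a subset sum lemma that holds for all large sets of items at once, and with an absorbing structure in the spirit of Rödl, Ruciński and Szemerédi (2006) [14].

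Section 1 defines the model, and Section 2 treats the single knapsack relaxation. Section 3 contains the subset sum lemma and Section 4 the algorithm. In Section 5 we prove a lower bound for branch and bound on instances with uniform weights and profits. It is superpolynomial when the smallest capacity tends to infinity.

## 1 Smoothed instances of MKARP

Fix constants $\phi\ge1$ and $\beta,\varepsilon\in(0,1)$. A *smoothed instance* is generated as follows. First the profits, the capacities of $m\le n$ knapsacks and a number $\rho\in(0,1]$ are fixed. The weights are then drawn independently, each from its own density on $(0,1]$, and all these densities are bounded by $\phi$. Finally each pair $(i,j)$ becomes an edge of $G$ with probability $\rho$, independently of everything else. Profits that are random but independent of the weights and of $G$ are covered by conditioning.

Write $C=\sum_jc_j$, and let $c_{\min}$ and $c_{\max}$ be the extreme capacities. Our hypothesis will be

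$$C\ge\beta n\qquad\text{and}\qquad \alpha\le c_j\le\rho^2n^{1-\varepsilon}\quad(j\in M).\tag{1}$$

For a set $S$ of items, $w(S)$ and $p(S)$ denote its weight and profit. Let

$$KP(x)=\max\{p(S):S\subseteq N,\ w(S)\le x\}.$$

Clearly $v(IP)\le KP(C)$. Before proving equality under (1), we give two cases in which it fails. The first shows that $\alpha$ has to grow with $\phi$. The second shows that knapsacks of bounded capacity need polynomially many neighbours.

**Proposition 1** *Let $k$ be a fixed positive integer.*

*(i) If the weights are uniform on $[1-1/\phi,1]$ with $\phi>2k+2$, all capacities equal $k+\frac12$, $m\ge2$ and $w(N)>C$, then $v(IP)<KP(C)$.*

*(ii) If the weights are uniform on $[\frac12,1]$, all capacities equal $k$, $m=\lfloor n/(3k)\rfloor$ and $\rho n\le n^{1/(4k)}$, then $v(IP)<KP(C)$ with probability $1-o(1)$.*

**Proof.** In both cases $w(N)>C$, so a set attaining $KP(C)$ has weight greater than $C-1$. It suffices to show that every assignment wastes capacity at least 1. In (i), no knapsack holds $k+1$ items, so each wastes at least $\frac12$.

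In (ii), a knapsack holds at most $2k$ items. The probability that some set of its neighbours has weight in $[k-2/m,k]$ is at most $\sum_{s=1}^{2k}(\rho n)^s\cdot4/m=O(n^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ at least half of the knapsacks have no such set. $\square$

We use the following conventions. Implied constants depend only on the fixed parameters, and $n$ is assumed large in terms of them. The algorithms know $\phi,\beta,\varepsilon$ and $\rho$, but not the densities. Running times count arithmetic operations, roundings and random choices.

An event holds *with very high probability* (w.v.h.p.) if it fails with probability $n^{-\omega(1)}$. By *Chernoff's bound* we mean that a sum of independent $[0,1]$-valued variables with mean $\mu$ lies in $[\mu/2,2\mu]$, except with probability at most $2e^{-\mu/8}$.

## 2 Surrogate relaxation

With one variable $x_{ij}$ for each edge of $G$, MKARP is the integer program

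$$\max\Big\{\sum_{i,j}p_ix_{ij}\ :\ \sum_iw_ix_{ij}\le c_j\ \ (j\in M),\quad\sum_jx_{ij}\le1\ \ (i\in N),\quad x_{ij}\in\{0,1\}\Big\}.\tag{2}$$

Adding up the capacity constraints and ignoring $G$ gives the *surrogate relaxation*, whose value is $KP(C)$. This value is unlikely to react to a small change of capacity. The argument is that of Beier and Vöcking (2006) [15], and we include it for completeness.

**Lemma 2** *For fixed $0\le x<y$ we have $P\big(KP(x)<KP(y)\big)\le n\phi(y-x)$.*

**Proof.** For an item $i$, let $q_i$ be the largest profit of a subset of $N\setminus\{i\}$ of weight at most $x$. Let $z_i$ be the least weight of a set $T\subseteq N\setminus\{i\}$ with $p(T)+p_i>q_i$, or $\infty$ if there is none. Neither number depends on $w_i$.

Suppose $KP(x)<KP(y)$, and let $S_x$ and $S_y$ attain these values. There is an item $i\in S_y\setminus S_x$, and for this item $q_i=KP(x)$. Taking $T=S_y\setminus\{i\}$ shows that $z_i+w_i\le y$. Also $z_i+w_i>x$, since otherwise $KP(x)>q_i$. For each $i$, the event $x<z_i+w_i\le y$ has probability at most $\phi(y-x)$. $\square$

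## 3 Subset sums of smoothed weights

In this section we fix $\gamma,\eta\in(0,1)$ and $b\ge1$. Let $Q$ be an integer with $n\le Q\le n^b$, and put $u_i=\lceil Qw_i\rceil$. The $u_i$ are independent, lie in $\{1,\dots,Q\}$, and take each value with probability at most $\phi/Q$.

Let $V$ be a set of $\nu\ge n^\gamma$ items, chosen independently of the weights. Put $h=\lceil b/\gamma\rceil+2$, and let $R_k(z)$ be the number of $k$-element sets $T\subseteq V$ with $u(T)=z$. We first show that no sum occurs too often. The induction on $k$ is of the kind used by Kim and Vu (2000) [16].

**Lemma 3** *W.v.h.p., $R_k(z)\le6\phi\nu^k/Q$ for $k\in\{h-1,h\}$ and all $z$.*

**Proof.** Let $M_k=\max\{6\phi\nu^k/Q,\ (\ln n)^{2k}\}$. Then $M_0=1$ and $M_k\ge(\ln n)^2M_{k-1}$. Since $\nu^{h-1}\ge Qn^\gamma$, the first term is the larger one for $k\in\{h-1,h\}$. We show by induction on $k\le h$ that w.v.h.p. $R_k(z)\le M_k$ for all $z$. This is trivial for $k=0$.

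Fix $k\ge1$ and $z$, and reveal the weights in $V$ one at a time. For $i\in V$, count the $(k-1)$-element sets of earlier items with sum $z-u_i$. Let $\xi_i$ be this count divided by $M_{k-1}$ and truncated at 1. Given the earlier weights, $\xi_i$ has mean at most $\phi\nu^{k-1}/(QM_{k-1})$.

Put $x=M_k/M_{k-1}$. These bounds on the conditional means add up to at most $x/6$. Since $2^\xi\le1+\xi$ on $[0,1]$, we get $E(2^{\sum\xi_i})\le e^{x/6}$. Hence

$$P\Big(\sum_i\xi_i\ge x\Big)\le e^{x/6}\,2^{-x}\le e^{-(\ln n)^2/2}.$$

If $R_{k-1}\le M_{k-1}$ everywhere, no truncation occurs and $R_k(z)=M_{k-1}\sum_i\xi_i$. A union bound over the at most $hQ$ possible sums completes the induction. $\square$

An upper bound of this kind is inherited by every subset of $V$, however that subset is chosen. We now turn it into an existence statement. The last step follows the idea, familiar from Sárközy (1989) [17], that repeated sums of a dense set of integers contain a long arithmetic progression.

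We use the theorem of Kneser (1953) [18]: if $A$ is a nonempty subset of a finite abelian group and $H$ is the stabilizer of the $k$-fold sumset $kA$, then $|kA|\ge k|A|-(k-1)|H|$.

**Lemma 4** *There are integers $K\ge2$ and $g,t\ge1$, depending only on $\phi,\gamma,\eta,b$, such that w.v.h.p. $V$ has the following property. For every $X\subseteq V$ with $|X|\ge\eta|V|$ and every multiple $z$ of $g$ in $[KQ,3KQ]$, some $T\subseteq X$ with $|T|\le t$ has $u(T)=z$.*

**Proof.** Assume the conclusion of Lemma 3. Put $\sigma=(\eta/h)^h$ and $\theta=\sigma/(12\phi)$. The set $X$ has at least $\sigma\nu^h$ subsets of size $h$, and their sums lie in $[1,hQ]$.

Call an integer *popular* if it is the sum of at least $\sigma\nu^h/(2hQ)$ of these subsets. At least $\sigma\nu^h/2$ subsets have a popular sum, so by Lemma 3 there are at least $\theta Q$ popular integers. Moreover, an item belongs to at most $6\phi\nu^{h-1}/Q$ of the subsets with a given sum. Thus a popular integer has a representation avoiding any prescribed set of fewer than $\theta\nu/h$ items.

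Let $q$ be the largest popular integer, so that $\theta Q\le q\le hQ$. Let $A$ be the set of residues modulo $q$ of the popular integers. Then $0\in A$ and $|A|\ge\theta Q$. Put $k=\lceil2h/\theta\rceil$, and let $H$ be the stabilizer of $kA$. Kneser's theorem gives

$$|H|\ge|A|-q/k\ge\theta Q/2,$$

so $H$ has index at most $k$. Since $0\in kA$, we have $H\subseteq kA$. Therefore $kA$ contains the residue of every multiple of $g=k!$.

Put $K=kh$, and let $z$ be as in the statement. Then $z$ is congruent modulo $q$ to a sum of $k$ popular integers. This sum is at most $KQ\le z$, so we reach $z$ by adding at most $3K/\theta$ copies of $q$. Hence $z$ is a sum of at most $k+3K/\theta$ popular integers. Put $t=h\lceil k+3K/\theta\rceil$. Since $t<\theta\nu/h$ for large $n$, we can choose disjoint representations of the summands one after another. Their union is $T$. $\square$

We call $V$ *rich* if it has the property in Lemma 4. Given $X$ and $z$, the set $T$ is found in $O(nQ)$ operations by dynamic programming over cardinality and sum.

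## 4 An exact algorithm

Fix $a\ge1$. Our main task is to pack a set $S$ with $w(S)\le C-n^{-a}$, where $S$ may depend on the weights but not on $G$. After halving $\beta$ we may assume that $C\ge2\beta n$. We may then also assume that $|S|\ge\beta n$, since a smaller set can be enlarged to $\lceil\beta n\rceil$ items without violating the weight bound.

Take $K,g,t$ from Lemma 4 with $\gamma=\varepsilon/8$, $\eta=\beta/32$ and $b=a+3$. Define

$$r=\lceil n^{\varepsilon/8}\rceil,\qquad L=\lceil n^{\varepsilon/8}/\rho\rceil,\qquad U=\lceil\rho n^{1-3\varepsilon/4}\rceil.$$

Let $D$ be the least integer with $r^D\ge n^{a+2}$, so that $D\le D_0=\lceil8(a+2)/\varepsilon\rceil$. Put

$$Q=gr^D,\qquad\delta=Kr^{-D},\qquad\Lambda=6D_0K,\qquad\alpha=\max\{2\Lambda,\ 400t/\beta^2\}.$$

Assume (1) with this $\alpha$. For large $n$ we have

$$n\le Q\le n^{a+3},\qquad\frac1Q\le\delta\le\frac{n^{-a-1}}3,\qquad\rho U\ge n^{\varepsilon/4}c_{\max},\qquad ULr=O(n^{1-\varepsilon/2}).\tag{3}$$

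In the packing procedure, weights and loads refer to the rounded weights $\hat w_i=\lceil Qw_i\rceil/Q$. A packing that is feasible for these is feasible for the true weights.

A *coin* of value $y$ is a set of at most $t$ items of rounded weight exactly $y$. If $V$ is rich, then every subset containing an $\eta$ fraction of $V$ contains a coin of any prescribed value in $[K,3K]$ that is a multiple of $\delta$.

Coins let us fill knapsacks almost exactly as long as many items remain. For the last items we prepare an *absorber*. It consists of coins and *compartments*, where a compartment is a reserved part of the capacity of one knapsack. Each coin will have only two possible compartments. We first describe the design, and choose the items of the coins afterwards.

**Dials.** A *dial with step* $s\le K/r$ joins two compartments, called its left and right *terminals*. It uses $r$ further compartments $H_0,\dots,H_{r-1}$, called *helpers*, and the following coins:

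- $X_l$ of value $K+ls$ and $Y_l$ of value $2K-ls$, for $0\le l\le r-1$;
- $Z_l$ of value $3K$, for $1\le l\le r-1$.

The dial has states $k=0,\dots,r-1$. In state $k$, the coin $X_k$ goes to the left terminal and $Y_k$ to the right terminal. For $l\ne k$, both $X_l$ and $Y_l$ go to $H_l$. The coin $Z_l$ goes to $H_l$ if $l\le k$, and to $H_{l-1}$ otherwise.

In every state, $H_0$ and $H_{r-1}$ carry load $3K$ and all other helpers carry load $6K$. We take these loads as the sizes of the helpers. A dial therefore moves weight between its terminals without wasting any capacity, although each terminal holds only one of its coins.

A *link* consists of $D$ dials with the same terminals and steps $Kr^{-1},\dots,Kr^{-D}$. For any multiple $\theta$ of $\delta$ in $[0,K)$, we can choose the states so that the left terminal receives $DK+\theta$ and the right terminal receives $2DK-\theta$. We call $\theta$ the *setting* of the link.

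**The absorber.** Take $F=UL$ terminals in a row and join consecutive ones by links. Divide the row into $U$ *segments* of $L$ terminals each. Let $b_f\le3DK$ be the load of terminal $f$ when all settings are zero. Let $e_f=1$ if $f$ is the first terminal of its segment, and $e_f=0$ otherwise. Terminal $f$ is given size $b_f+e_f+\delta$.

Every compartment has size at most $\Lambda$. If $W$ is the total value of the coins, the compartments have total size $W+U+F\delta$.

Consider a list of further items of total weight at most $U$. We *allot* an item to segment $k$ if the weight of the list up to and including this item lies in $(k-1,k]$.

**Lemma 5** *If each item of the list is put in an arbitrary terminal of its allotted segment, the links can be set so that no compartment overflows.*

**Proof.** By appending dummy items of weight at most 1, we may assume that the total weight is $U$. Let $P_f$ be $e_1+\dots+e_f$ minus the weight of the list items in terminals $1,\dots,f$. If $f$ is in segment $k$, that weight lies in $(k-2,k]$. Hence $0\le P_f<2\le K$, and $P_0=P_F=0$.

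Let $\theta_f$ be $P_f$ rounded down to a multiple of $\delta$, and give the link from $f$ to $f+1$ the setting $\theta_f$. The load of terminal $f$ is then

$$b_f+\theta_f-\theta_{f-1}+(e_f+P_{f-1}-P_f)<b_f+e_f+\delta.\qquad\square$$

**Locating the compartments.** Knapsack $j$ offers $\lfloor c_j/(2\Lambda)\rfloor$ places, each for one compartment. List the places knapsack by knapsack. There are at least $C/(4\Lambda)=\Omega(n)$ of them.

Count the helpers of a link as belonging to the segment of its left terminal. Number the compartments of each segment $1,2,\dots$, beginning with its first terminal. Compartment $q$ of segment $k$ receives place $(q-1)U+k$. By (3), only the first $O(n^{1-\varepsilon/2})$ places are needed.

Two places in the same knapsack differ by less than $c_{\max}<U-1$. It follows that the $L$ terminals of a segment lie in distinct knapsacks. So do the two possible compartments of any coin. After its compartments are reserved, knapsack $j$ has residual capacity $c'_j\ge c_j/2$, and

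$$\sum_jc'_j=C-W-U-F\delta.\tag{4}$$

Nothing in this layout depends on the weights or on $G$.

The following is our **Packing scheme**. It stops with failure if a step cannot be carried out.

1. *Split the graph.* Define $\rho'\in[\rho/3,\rho]$ by $1-(1-\rho')^3=\rho$. Write $G=G_1\cup G_2\cup G_3$ with independent random graphs of edge probability $\rho'$. This is done by sampling, for each edge of $G$, its three membership indicators conditioned on not all being zero.

2. *Make the coins of the absorber.* An item is *eligible* for a coin if it is adjacent in $G_1$ to both knapsacks of that coin. Each item of $N$ that is eligible for some coin joins the *pool* of one such coin, chosen uniformly at random. Make each coin from items of $S$ in its pool.

3. *Form reserves.* Cut $N$ into consecutive blocks of $\nu=\lfloor\beta U/8\rfloor$ items, ignoring an incomplete last block. An item of $S$ is *unused* if it has not been packed or put in a coin. In each block with at least $\beta\nu/4$ unused items, these items form a *reserve*. Number the reserves $1,2,\dots$.

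4. *Fill the knapsacks.* For $j=1,\dots,m$, as long as the weight $\omega$ of the unused items exceeds $U$, do the following.
   - Let $k\ge1$ satisfy $kU<\omega\le(k+1)U$.
   - Add unused $G_2$-neighbours of $j$ from outside reserves $1,\dots,k$, one at a time, until at most $3K$ of the residual capacity is free.
   - Round the free capacity down to a multiple of $\delta$. Add a coin of this value, made of unused $G_2$-neighbours of $j$ in reserve $k$.

5. *Absorb the rest.* Allot the unused items to segments. Put each in a terminal of its segment whose knapsack is adjacent to it in $G_3$. Set the links as in Lemma 5.

**Theorem 6** *For all $\phi,\beta,\varepsilon$ and $a\ge1$ there is a constant $\alpha$ with the following property. Consider a smoothed instance satisfying (1), and let $S$ be any set of items, chosen as a function of the weights, with $w(S)\le C-n^{-a}$. Then w.v.h.p. the packing scheme finds a feasible assignment of all items of $S$. It uses $O(n^{a+5})$ operations.*

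**Proof.** We check the steps in turn.

*Step 2.* The absorber has $O(n^{1-\varepsilon/2})$ coins, and each knapsack is involved in $O(rc_{\max})$ of them. Fix a coin and condition on an item being eligible for it. The expected number of coins for which the item is eligible is then

$$O(rc_{\max})+O(\rho^2n^{1-\varepsilon/2})=O(\rho^2n^{1-\varepsilon/2}),$$

where we used (1). The item is eligible with probability $\rho'^2$. By Jensen's inequality it therefore joins the pool with some probability $q=\Omega(n^{-1+\varepsilon/2})$.

This probability is the same for all items, and the items act independently of each other and of $S$. By Chernoff's bound, w.v.h.p. the pool has between $nq/2\ge n^\gamma$ and $2nq$ items, of which at least $\beta nq/2$ belong to $S$. The pool is independent of the weights, so w.v.h.p. it is rich. As $\beta/4\ge\eta$, the coin can be made. The pools are disjoint, and hence so are the coins.

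*Step 3.* Only $o(n)$ items lie in coins or in the incomplete block. So the blocks contain at least $\beta n/2$ unused items, and at most $\beta n/4$ of them are outside the reserves. There are thus at least $\beta n/(4\nu)\ge2n/U$ reserves. Since $\omega\le n$, the reserve requested in Step 4 always exists.

*Step 4.* For a block $V$ and a knapsack $j$, let $V_j$ be the set of $G_2$-neighbours of $j$ in $V$. By (3), $\rho'\nu=\Omega(n^{\varepsilon/4})$. Chernoff's bound and Lemma 4 show that w.v.h.p. every $V_j$ is rich and has at most $2\rho'\nu$ items.

The index $k$ never increases, and reserve $k$ is untouched while the index exceeds $k$. Filling a knapsack reduces $\omega$ by at least $\alpha/2-\delta\ge\alpha/3$. So at most $1+3U/\alpha$ knapsacks are filled with index $k$. They take at most $t(1+3U/\alpha)\le\beta\nu/8$ items from reserve $k$, by the choice of $\alpha$. Thus the current reserve always has at least $\beta\nu/8$ unused items. Also, the unused items outside reserves $1,\dots,k$ weigh at least $kU-k\nu\ge U/2$.

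When the turn of knapsack $j$ comes, its edges in $G_2$ are independent of all earlier decisions. By Chernoff's bound, w.v.h.p. both of the following hold.

- Its unused neighbours outside reserves $1,\dots,k$ weigh at least $\rho'U/4>c_{\max}$.
- It has at least $\rho'\beta\nu/16$ unused neighbours in reserve $k$.

By the first fact, the free capacity can be brought into $(3K-1,3K]$. By the second, the available items of the reserve form at least a fraction $\beta/32=\eta$ of a rich set $V_j$. So the required coin exists, and less than $\delta$ of the residual capacity is wasted.

*Step 5.* We claim that $\omega\le U$ at the end of Step 4. This is clear if the loop stops early. Otherwise all knapsacks have been filled, and (3) and (4) give

$$\omega\le\hat w(S)-W-\sum_j(c'_j-\delta)\le U+w(S)-C+(n+F+m)\delta\le U.$$

The allotment is independent of $G_3$. An item has no neighbour among the $L$ knapsacks containing the terminals of its segment with probability $(1-\rho')^L\le\exp(-n^{\varepsilon/8}/3)$. So w.v.h.p. all items are placed, and Lemma 5 completes the assignment.

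We have used polynomially many events, so w.v.h.p. they all hold. The work is dominated by making $O(n)$ coins, at $O(nQ)=O(n^{a+4})$ operations each. $\square$

We can now prove the main result.

**Theorem 7** *For all $\phi,\beta,\varepsilon$ there are a constant $\alpha$ and a randomized algorithm using $O(n^7)$ operations with the following properties. On a smoothed instance satisfying (1), the algorithm either returns an optimal solution of MKARP or reports failure. With probability $1-O(1/n)$ it returns an optimal solution, and $v(IP)=KP(C)$.*

**Proof.** Take $\alpha$ from Theorem 6 with $a=2$. Round the true weights down to multiples of $n^{-3}$, and call the results $\check w_i$. Dynamic programming over the total weight finds, in $O(n^5)$ operations,

- a most profitable set $S$ with $\check w(S)\le C-2n^{-2}$, and
- the largest profit $\bar v$ of a set $T$ with $\check w(T)\le C$.

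Rounding changes the weight of a set by at most $n^{-2}$. Hence $w(S)\le C-n^{-2}$, and

$$KP(C-2n^{-2})\le p(S)\le KP(C)\le\bar v\le KP(C+n^{-2}).$$

Run the packing scheme on $S$. If it succeeds and $p(S)=\bar v$, return the assignment. It is optimal, since $v(IP)\le KP(C)\le\bar v$. Otherwise report failure.

By Lemma 2, all five numbers in the display are equal with probability at least $1-3\phi/n$. The set $S$ does not depend on $G$, so by Theorem 6 the scheme succeeds w.v.h.p. $\square$

For the classical problem the upper bound on the capacities can be dropped.

**Corollary 8** *For all $\phi,\beta$ there is a constant $\alpha$ such that the conclusions of Theorem 7 hold for all smoothed instances with $\rho=1$, $C\ge\beta n$ and $c_{\min}\ge\alpha$.*

**Proof.** Take $\varepsilon=1/2$, and cut each knapsack into pieces with capacities in $[\alpha,2\alpha]$. If there are more than $n$ pieces, keep only $n$ of them. Their total capacity then exceeds $w(N)$, so the surrogate value is unchanged. Apply Theorem 7 to the pieces. $\square$

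Theorem 6 does not refer to the profits, so it also applies when they depend on the weights. In the case $p_i=w_i$ analysed in [3], it gives a total loss that tends to zero.

**Corollary 9** *Assume (1) with $\alpha$ as in Theorem 6, but let $p_i=w_i$ for all $i$. W.v.h.p., if $w(N)\ge C+\beta n$, then an assignment of value at least $C-2n^{-a}$ is found in $O(n^{a+5})$ operations.*

**Proof.** W.v.h.p. $N$ is rich. Select items until their rounded weight is within $3K$ of $C-n^{-a}$. At least $\beta n$ items remain, so a coin made from them reduces the difference to a number in $[0,\delta)$. The resulting set $S$ has $C-2n^{-a}\le w(S)\le C-n^{-a}$ by (3). Apply Theorem 6. $\square$

## 5 Branch and bound

We now turn to the second question of the introduction. A *branch and bound tree* for (2) is a binary tree in which each internal node branches on a variable $x_{ij}$ that has not yet been fixed. At each leaf, the linear relaxation must be infeasible or have value at most $v(IP)$. This allows any rules for choosing nodes and variables, but no cutting planes.

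**Theorem 10** *For $0<\beta<1/2$ and $0<\varepsilon<1$ there is $\kappa>0$ such that the following holds. Let all weights and profits be independent and uniform on $(0,1]$, let $G$ be random with edge probability $\rho$, and suppose that $C=\beta n$ and $1/\kappa\le c_j\le\rho^2n^{1-\varepsilon}$ for all $j$. Then, with probability $1-o(1)$, every branch and bound tree has at least $n^{\kappa\min\{c_{\min},\,\ln n\}}$ leaves.*

For $c_{\min}\ge\ln n$ the bound is $n^{\Omega(\log n)}$, while Theorem 7 solves the same instances in $O(n^7)$ operations. The first part of the proof is a gap estimate of the type found in [4], with a counting argument as in [9]. The second part counts paths, as in Jeroslow (1974) [19].

**Proof.** Let $S_\mu=\{i:p_i>\mu w_i\}$. As $\mu$ increases from 0, the mean of $w(S_\mu)/n$ falls continuously from $1/2$ towards 0. So there are constants $0<\lambda_0<\lambda_1$ such that $w(S_{\lambda_1})<C<w(S_{\lambda_0})$ with probability $1-o(1)$.

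Order the items by decreasing profit/weight ratio. Let $\lambda\in[\lambda_0,\lambda_1]$ be the ratio of the first item at which the total weight exceeds $C$. Then $C-1<w(S_\lambda)\le C$. Put $\pi_i=p_i-\lambda w_i$ and $z=\lambda C+\pi(S_\lambda)$, and let $\chi$ be the incidence vector of $S_\lambda$. For every $y\in[0,1]^N$,

$$p\cdot y=z-\lambda(C-w\cdot y)-\sum_i|\pi_i|\,|y_i-\chi_i|.\tag{5}$$

Fix a grid of $O(n)$ points in $[\lambda_0,\lambda_1]$ that comes within $1/n$ of every point of this interval.

*The gap.* Let $A=(\ln n)^2/400$. We claim that, with probability $1-o(1)$,

$$KP(C)<z-A/n.\tag{6}$$

Suppose that $w(S)\le C$ and $p(S)\ge z-A/n$. Take a grid point $\mu$ within $1/n$ of $\lambda$, and put $T=S\,\triangle\,S_\mu$ and $k=|T|$. Every item has $|p_i-\mu w_i|\le|\pi_i|+1/n$, and items of $S_\lambda\triangle S_\mu$ have $|p_i-\mu w_i|\le1/n$. So (5) gives

$$\sum_{i\in T}|p_i-\mu w_i|\le\frac{A+k}n,\qquad 0\le C-w(S_\mu\triangle T)\le\frac A{\lambda_0n}.\tag{7}$$

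Now fix $\mu$ and $T$. Each $|p_i-\mu w_i|$ has density at most 2, so the first event in (7) has probability at most $(2(A+k)/n)^k/k!$.

For $k\le n/2$, condition on the items of $T$ and on the set $S_\mu\setminus T$. Except with exponentially small probability, this set has $\Omega(n)$ items. Their weights are independent with the log-concave density proportional to $\max\{1-\mu w,0\}$ on $(0,1]$. Their sum is therefore log-concave with variance $\Omega(n)$. A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala (2007) [20]). Thus the second event in (7) has conditional probability $O(An^{-3/2})$.

There are at most $n^k/k!$ sets $T$ of size $k$, and

$$\sum_{k\ge0}\frac{(2(A+k))^k}{(k!)^2}\le\sum_{k\ge0}\frac{(4A)^k+(4k)^k}{(k!)^2}\le e^{4\sqrt A}+O(1)=O(n^{1/5}).$$

The terms with $k>n/2$ have an exponentially small sum. Summing over the grid, we find that (7) holds for some $\mu$ and $T$ with probability $O(n\cdot n^{1/5}\cdot An^{-3/2})=o(1)$. This proves (6).

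*Items near the threshold.* Put $w_0=1/(4\max\{1,\lambda_1\})$. For a grid point $\mu$ and either sign, the region

$$w_0\le w\le2w_0,\qquad\frac2n\le\pm(p-\mu w)\le\frac2n+\frac{16\ln n}{w_0n}$$

lies in the unit square and has area $16(\ln n)/n$. By Chernoff's bound, with probability $1-o(1)$ each such region contains at least $8\ln n$ items.

Let $\ell=\lfloor\kappa_0\min\{c_{\min},\ln n\}\rfloor$, where $\kappa_0\le1/2$ is a small constant. Take $\lceil(\ell+1)/w_0\rceil$ items from each of the two regions of a grid point within $1/n$ of $\lambda$. This gives sets $I^+\subseteq S_\lambda$ and $I^-\subseteq N\setminus S_\lambda$, each of weight at least $\ell+1$. Their items have $|\pi_i|\le17(\ln n)/(w_0n)$. If $\kappa_0$ is small enough, then

$$\sum_{i\in I^+\cup I^-}|\pi_i|\le A/n.\tag{8}$$

*The graph.* Note that $\rho m\ge\rho\beta n/c_{\max}\ge\beta n^\varepsilon/\rho$. Put $s=\lceil\beta n^\varepsilon/(4\rho)\rceil$. With probability $1-o(1)$ the following hold.

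(a) Every item has at least $\rho m/2$ neighbours.

(b) The neighbours in $S_\lambda$ of every knapsack weigh at least $\rho w(S_\lambda)/2$.

(c) There is an edge between any $s$ items and any $s$ knapsacks.

Here (a) and (b) follow from Chernoff's bound, and (c) fails with probability at most $n^{2s}e^{-\rho s^2}=o(1)$.

*Nodes that are not leaves.* Call $x_{ij}$ *active* at a node if $i\in S_\lambda\cup I^-$ and no variable of item $i$ has been fixed to 1. Put $Z=\lceil n^{\varepsilon/2}\rceil$. Consider a path from the root that takes the 0-branch at every inactive variable, branches on at most $Z$ active variables, and takes at most $\ell$ 1-branches. We claim that it does not end in a leaf.

Let $O$ be the set of items fixed to 1. Start with the incidence vector of $S_\lambda\cup O$. Its weight lies in $(C-1,\ C+|O\cap I^-|\,]$. By raising coordinates in $I^-\setminus O$ or lowering coordinates in $I^+\setminus O$, we obtain $y\in[0,1]^N$ with $w\cdot y=C$. By (5), (6) and (8), $p\cdot y>v(IP)$. It remains to show that $y$ can be assigned fractionally at this node.

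Assign the items of $O$ as prescribed. This leaves capacities $c'_j\ge c_j/2\ge1$. Give each other item the demand $d_i=w_iy_i$. Total demand equals total remaining capacity. The path forbids at most $Z$ edges at items with positive demand, and we delete these edges.

If the demands cannot be routed, the max-flow min-cut theorem gives a set $I$ of items whose neighbourhood $J$ satisfies $d(I)>c'(J)$. By (a),

$$|I|\ge d(I)>|J|\ge\rho m/2-Z\ge\frac{\beta n^\varepsilon}{3\rho}.$$

Also $J\ne M$, and $c'(M\setminus J)$ exceeds the total demand outside $I$. Applying (b) to one knapsack outside $J$ gives

$$c'(M\setminus J)\ge\rho w(S_\lambda)/2-Z-\ell-|I^+|\ge\rho\beta n/3.$$

Hence $|M\setminus J|\ge\rho\beta n/(3c_{\max})\ge\beta n^\varepsilon/(3\rho)$. Remove from $I$ the at most $Z$ items that lost an edge. At least $s$ items remain, and they have no edge of $G$ to $M\setminus J$. This contradicts (c) and proves the claim.

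*Counting.* Take a 0/1 word of length $Z$ with exactly $\ell$ ones. Descend from the root, taking the 0-branch at inactive variables and following the next letter of the word at active ones. By the claim, the whole word is read before a leaf is reached. Different words lead into disjoint subtrees. The number of leaves is therefore at least

$$\binom Z\ell\ge(Z/\ell)^\ell\ge n^{\varepsilon\ell/4}.$$

Take $\kappa=\varepsilon\kappa_0/8$. Then $c_{\min}\ge1/\kappa_0$, so $\ell\ge\frac12\kappa_0\min\{c_{\min},\ln n\}$, and the theorem follows. $\square$

## References

[1] M. Dawande, J. Kalagnanam, P. Keskinocak, R. Ravi and F.S. Salman. (2000). Approximation algorithms for the multiple knapsack problem with assignment restrictions. *Journal of Combinatorial Optimization* 4, 171–186.

[2] C. Chekuri and S. Khanna. (2005). A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing* 35, 713–728.

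[3] G. Dahl and N. Foldnes. (2006). LP based heuristics for the multiple knapsack problem with assignment restrictions. *Annals of Operations Research* 146, 91–104.

[4] A.V. Goldberg and A. Marchetti-Spaccamela. (1984). On finding the exact solution of a zero-one knapsack problem. *Proceedings of the 16th ACM Symposium on Theory of Computing*, 359–368.

[5] R. Beier and B. Vöcking. (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences* 69, 306–329.

[6] M.E. Dyer and A.M. Frieze. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research* 14, 162–176.

[7] M.E. Dyer and A.M. Frieze. (1992). Probabilistic analysis of the generalised assignment problem. *Mathematical Programming* 55, 169–181.

[8] S.S. Dey, Y. Dubey and M. Molinaro. (2020). Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

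[9] S. Borst, D. Dadush, S. Huiberts and S. Tiwari. (2020). On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

[10] S. Borst, D. Dadush and D. Mikulincer. (2022). Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

[11] E.G. Coffman, Jr., C. Courcoubetis, M.R. Garey, D.S. Johnson, P.W. Shor, R.R. Weber and M. Yannakakis. (2002). Perfect packing theorems and the average-case behavior of optimal and online bin packing. *SIAM Review* 44, 95–108.

[12] D. Pisinger. (1999). An exact algorithm for large multiple knapsack problems. *European Journal of Operational Research* 114, 528–541.

[13] S. Martello and P. Toth. (1990). *Knapsack Problems: Algorithms and Computer Implementations.* John Wiley, New York.

[14] V. Rödl, A. Ruciński and E. Szemerédi. (2006). A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing* 15, 229–251.

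[15] R. Beier and B. Vöcking. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 855–881.

[16] J.H. Kim and V.H. Vu. (2000). Concentration of multivariate polynomials and its applications. *Combinatorica* 20, 417–434.

[17] A. Sárközy. (1989). Finite addition theorems, I. *Journal of Number Theory* 32, 114–130.

[18] M. Kneser. (1953). Abschätzung der asymptotischen Dichte von Summenmengen. *Mathematische Zeitschrift* 58, 459–484.

[19] R.G. Jeroslow. (1974). Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6, 105–109.

[20] L. Lovász and S. Vempala. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30, 307–358.
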